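\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Dh}{\Delta_{\mathsf{hott}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Gt}{\widetilde{G}}

\title{Online Matrix Completion: A Greedy Shortlist Finds the Hott Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online matrix completion with $M$ users, $N$ items and $T$ rounds under the \textit{hott items} assumption. Given an offline matrix completion oracle, Baby and Pal bounded the per-user regret by $\Ot(\max(1,N/M)(\Dh^{-2}+\Delta^{-1})+1)$, where $\Dh$ and $\Delta$ are gap parameters. We give a simpler proof of this guarantee. 1) First, we show that greedily growing one shared shortlist of items gives regret $\Ot(\max(1,N/M)\Delta^{-1})$. The proof uses only Chernoff bounds and geometric sums. It needs no oracle, no rank condition and no clustering of users, and the term $\Dh^{-2}$ disappears. 2) Second, we give a short analysis of the original algorithm, \textsc{PhasedClusterElim}, making explicit a condition that the original proof also uses.
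\end{abstract}

\section{Introduction}

A recommendation system with a large catalogue cannot learn each user's preferences separately. When there are fewer rounds than items, no user even sees every item, so feedback has to be shared. Online matrix completion \cite{JP,Sen} models this by $M$ bandit problems, played in parallel for $T$ rounds on the same $N$ items, whose mean rewards form a matrix of small rank $r$.

Algorithms that explore uniformly incur regret proportional to $\Delta^{-2}$, where $\Delta$ is the smallest sub-optimality gap \cite{JP,Sen}. The better rate $\Delta^{-1}$ was first obtained for rank one \cite{JP} and for matrices with few distinct rows \cite{PSSJ}. Baby and Pal \cite{BP} treated general rank under the hott items assumption, by which $r$ special items include the favourite of every user. Their main result \cite[Theorem 1]{BP} is the per-user regret bound
\begin{equation}\label{eq:bp}
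\Ot\Big(\max(1,N/M)\big(\Dh^{-2}+\Delta^{-1}\big)+1\Big).
\end{equation}
Their argument finds $r$ users with strong preferences and uses them to label everyone else. It then expands and intersects candidate sets to produce sub-matrices for an entrywise matrix completion oracle. The oracle is a hypothesis, which they instantiate under further incoherence, conditioning and smoothness assumptions. We know of no other proof of \eqref{eq:bp}.

\medskip\noindent\textbf{Techniques and Contributions:}
\begin{itemize}[leftmargin=*]
\item Our main contribution (Theorem \ref{thm:main}) is a proof of \eqref{eq:bp} that uses none of this machinery. All users share one shortlist. Each user tests random items against it, and an item that wins often enough is added. Because $r$ items satisfy everybody, some item always recovers a $1/r$ share of the reward that the shortlist is missing, so the list stays short. Compared with \cite{BP}, the algorithm is different, the hypotheses are weaker, and the bound has no $\Dh$ term.
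\item For readers who want \eqref{eq:bp} for the particular algorithm of \cite{BP}, Theorem \ref{thm:pce} reduces its analysis to one inequality and one invariant. The idea behind the inequality, adding two users together, is due to Baby and Pal. Theorem \ref{thm:main} does not depend on this part.
\end{itemize}
The outer loop of our algorithm is the threshold version \cite{BV} of greedy submodular maximization \cite{NWF}, and each test is ordinary phased elimination \cite{EMM,AO}. Azizi et al.\ \cite{Azizi} already built a small set of arms greedily, by running a bandit algorithm on the current set plus one random arm. Lee et al.\ \cite{Lee} avoided matrix completion, for matrices with few distinct rows, by trying random arms at several accuracy levels. What we add is the allocation of tests described next, together with a stopping rule.

\medskip\noindent\textbf{Technical Challenges:} The difficulty is to detect that an item would raise the average reward by $\theta$, while paying regret only about $1/\theta$ per item. Such a gain may come from all users gaining $\theta$, from a fraction $\theta$ of them gaining $1$, or from anything in between. Testing $1/\theta$ users to accuracy $\theta$ would cost $1/\theta^2$. We instead test about $\epsilon/\theta$ users to accuracy $\epsilon$, for each dyadic $\epsilon\in[\theta,1]$. One test costs about $1/\epsilon$, so every scale costs $1/\theta$. The total number of wins then measures the gain up to a constant factor, however it is spread among the users.

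\section{Problem Formulation and Results}

\subsection{Formulation}

\noindent\textbf{Notations:} Let $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$ and $\nu=\max(1,N/M)$. Constants in $O(\cdot)$ are absolute. The notation $\Ot(\cdot)$ also suppresses powers of $\log(MNT)$ and the constants in Assumption \ref{a2}.

The mean rewards form an unknown matrix $R\in[-1,1]^{M\times N}$. In round $t\in[T]$ each user $u$ is recommended one item $\rho_u(t)$. We observe $R_{u\rho_u(t)}$ plus independent zero-mean sub-Gaussian noise with variance proxy $\sigma^2$. For a set $S$ of items, write $R_u(S)=\max_{x\in S}R_{ux}$. The gap of item $x$ for user $u$, and the expected per-user regret, are
\[
G_{ux}=R_u([N])-R_{ux}\in[0,2],\qquad
\Reg=\E\,\frac1M\sum_{t\in[T]}\sum_{u\in[M]}G_{u\rho_u(t)}.
\]

\begin{assumption}[\textbf{A1} Hott items]\label{a1}
An unknown set $\ca A=\{a_1,\dots,a_r\}$ of \emph{hott} items contains the best item of every user. The \emph{cluster} $\ca T^{(i)}$ of users whose best item is $a_i$ has size at least $\kappa M/r$.
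\end{assumption}

This is the partition of users on which the theorem of \cite{BP} is formulated. There it comes from a geometric assumption: $R=UV^{\mathsf T}$, and each row $V_x$ lies in the convex hull of $V_{a_1},\dots,V_{a_r}$ and the origin. Under that assumption, any sum $f$ of rows of $R$ is linear in $V_x$, so
\begin{equation}\label{eq:hull}
f(x)\le\max\{0,f(a_1),\dots,f(a_r)\}.
\end{equation}
The $0$ can be dropped if rewards are non-negative, or if the origin is not needed in the hull. Then $f$ is maximized at a hott item, and in particular best items are hott. Some such convention is implicit in \cite{BP}, as $R=(-1,\,-1/2)$ shows. Theorem \ref{thm:main} uses only the resulting partition, and allows rewards of either sign.

\begin{assumption}[\textbf{A2}]\label{a2}
The parameters $r,\sigma,\kappa$ are positive constants.
\end{assumption}

The last assumption of \cite{BP} is needed only for Theorem \ref{thm:pce}.

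\begin{assumption}[\textbf{A3} Matrix completion oracle]\label{a3}
There is $\Lambda=\Ot(1)$, $\Lambda\ge1$, with the following property. For a set $\ca U$ of users, a set $C$ of items and $0<k\le1$, a call $\ca O(\ca U,C,k)$ recommends items of $C$ to the users of $\ca U$ for between $1$ and $\Lambda\max(1,|C|/|\ca U|)k^{-2}$ rounds. Given the past, with probability at least $1-T^{-2}$ it then estimates every entry of $R_{\ca U,C}$ to within $k$.
\end{assumption}

\begin{defn}[Gaps]
Let $\Delta$ be the smallest difference, over all users, between the best and second best reward. Let
\[
\Dh=\min_{i\in[r]}\ \max_{u\in\ca T^{(i)}}\ \min_{j\ne i}G_{ua_j},
\]
with $\Dh=2$ if $r=1$. We assume $\Delta>0$, since otherwise \eqref{eq:bp} says nothing.
\end{defn}

\subsection{Main Results}

Complete proofs are in Appendix \ref{app:proofs}.

\begin{thm}\label{thm:main}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg:main} (\textsc{GreedyShortlist}) satisfies
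\[
\Reg=O\Big(\frac{r^5(1+\sigma^2)L^4}{\kappa^2}\cdot\frac{\max(1,N/M)}{\Delta}\Big),
\qquad L=\ln\big(2(M+N)T^2\big).
\]
In particular, its regret is at most \eqref{eq:bp}.
\end{thm}

As in \cite{BP}, the dependence on $r,\sigma,1/\kappa$ is polynomial and no gap needs to be known. The rank of $R$ plays no role, so the number of hott items may differ from it.

\begin{rmk}\label{rmk:kappa}
For simplicity, Algorithm \ref{alg:main} takes the constant $\kappa/r$ as input. Knowing $r$, as in \cite{BP}, is enough. Guessing $\kappa$ by halving multiplies the bound by $O(r\log(2r/\kappa))$.
\end{rmk}

\begin{rmk}\label{rmk:free}
With input $\gamma=1$ and without its stopping rule, Algorithm \ref{alg:main} has regret $\Ot(\sqrt{\nu T})$, regardless of gaps and cluster sizes.
\end{rmk}

Our second result concerns the original algorithm. It uses the following property:
\begin{equation}\label{eq:pair}
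\text{for all users $u,v$ and items $x$, some $a\in\ca A$ has }\ G_{ua}+G_{va}\le G_{ux}+G_{vx}.\tag{P}
\end{equation}
This says that the sum of two rows is maximized at a hott item, so it holds under either convention following \eqref{eq:hull}. The proof in \cite{BP} uses it in asserting that the sum of two user embeddings has a hott best item. Section \ref{sec:pce} shows that their algorithm can fail without it.

\begin{thm}\label{thm:pce}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:pair}, Algorithm \ref{alg:pce} (\textsc{PhasedClusterElim}) satisfies
\[
\Reg=O\Big(\Lambda\max(1,N/M)\Big(\frac1{\Dh^2}+\frac{r^2}{\kappa\Delta}\Big)+1\Big).
\]
\end{thm}

\section{Algorithm \textsc{GreedyShortlist} and Analysis of $\Reg$ (Theorem \ref{thm:main})}

Algorithm \ref{alg:main} keeps a shortlist $J$ and a threshold $\theta$, and runs a sequence of \emph{polls}. A poll consists of \emph{trials} (Algorithm \ref{alg:trial}), each of which compares one random item with $J$ for one user. The length of a trial does not depend on its outcome, so all users stay in step.

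\begin{algorithm}[ht]
\caption{\textsc{GreedyShortlist}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $M,N,T,\sigma$ and $\gamma=\kappa/r$.
\STATE Set $\tau=\lceil2\sigma^2L\rceil$, $q=\lceil6LN/(\gamma M)\rceil$ and $m=qM/N$. Start with $J=\{1\}$ and $\theta=1$.
\WHILE{rounds remain}
\STATE \emph{Poll:} for each \emph{scale} $\epsilon\in\{\theta,2\theta,4\theta,\dots,1\}$, every user $u$ runs $\textsc{Trial}(u,\epsilon)$ exactly $q\epsilon/\theta$ times.
\STATE Call the poll \emph{quiet} if every trial at scale $\theta$ ended with a single survivor, which lies in $J$.
\IF{the poll was quiet}
\STATE Stop polling. Recommend to each user the survivor of its last such trial until the end.
\ELSIF{some item received at least $m$ votes in this poll}
\STATE Add one such item to $J$.
\ELSE
\STATE Halve $\theta$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Trial}(u,\epsilon)$}\label{alg:trial}
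\begin{algorithmic}[1]
\STATE Draw $x\in[N]$ uniformly and independently. The initial survivors are $J\cup\{x\}$.
\FOR{accuracy $k=1,\frac12,\frac14,\dots,\epsilon$}
\STATE Recommend the survivors to $u$ cyclically for $(|J|+1)\tau/k^2$ rounds.
\STATE Estimate each by its mean in these rounds. Discard those more than $3k$ below the top estimate.
\ENDFOR
\STATE If no item of $J$ survives, give $x$ one vote.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Regret Analysis:} Define the \emph{deficit} $\Phi$ of the current shortlist and the \emph{gain} $g(x)$ of an item by
\[
\Phi=\frac1M\sum_u\big(R_u([N])-R_u(J)\big),\qquad
g(x)=\frac1M\sum_uh_{ux},\quad\text{where }h_{ux}=\big(R_{ux}-R_u(J)\big)_+.
\]
Adding $x$ to $J$ lowers $\Phi$ by exactly $g(x)$ and increases no gain. The term of user $u$ in $\Phi$ equals $h_{ua}$, where $a\in\ca A$ is its best item. Hence
\begin{equation}\label{eq:greedy}
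\Phi\le\sum_{a\in\ca A}g(a).
\end{equation}
In outline, a poll distinguishes gains above $15\theta$ from gains below $\theta/4$. By \eqref{eq:greedy}, the deficit stays $O(r\theta)$ and only $O(r)$ items are added per threshold. A poll costs $\Ot(\nu/\theta)$, and polling stops by the time $\theta$ is of order $\gamma\Delta$. Appendix \ref{app:main} proves these statements.

\section{Algorithm \textsc{PhasedClusterElim} and Guarantees on $\Reg$ (Theorem \ref{thm:pce})}\label{sec:pce}

Algorithm \ref{alg:pce} restates the algorithm of \cite{BP} with the same constants. Each user has a candidate set $S_u$. A \emph{phase} is either one oracle call on the whole matrix or one batch of $r$ calls in Line \ref{l:calls}. Among the estimates from the latest phase, let $\Gt_{ux}$ be the largest one in row $u$ minus the one for $(u,x)$. To \emph{prune} is to delete from every $S_u$ the items with $\Gt_{ux}>3k$.

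\begin{algorithm}[ht]
\caption{\textsc{PhasedClusterElim} \cite{BP}}\label{alg:pce}
\begin{algorithmic}[1]
\STATE Set $S_u=[N]$ for all $u$, and $k=2$.
\STATE \emph{Stage 1:} while no $r$ users have pairwise disjoint sets $S_u$, halve $k$, call $\ca O([M],[N],k)$ and prune.\label{l:one}
\STATE Let the \emph{seeds} $s_1,\dots,s_r$ be such users. Divide $k$ by $10$ and call $\ca O([M],[N],k)$.\label{l:ten}
\WHILE{rounds remain (\emph{Stage 2})}
\STATE Prune, and set $\ca U_i=\{u:S_u\cap S_{s_i}\ne\emptyset\}$ for $i\in[r]$.
\STATE For each $u$ in more than one $\ca U_i$, set $S_u=\{x\in\bigcup_{i:\,u\in\ca U_i}S_{s_i}:\Gt_{ux}\le12k\}$.\label{l:expand}
\STATE Set $C_i=\bigcap_{u\in\ca U_i}S_u$ for $i\in[r]$, and halve $k$.
\STATE For $i=1,\dots,r$, call $\ca O(\ca U_i,C_i,k)$. Meanwhile each $u\notin\ca U_i$ receives items from $S_u$.\label{l:calls}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

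The published pseudocode leaves two points open. Entries not estimated in the latest phase have no value, and we give them $\Gt_{ux}=\infty$. The expansion step refers to $C_i$ before it is computed, and we use $S_{s_i}$ there, so that expansion creates no new labels, as \cite{BP} requires. The row set in Line \ref{l:calls} is written in \cite{BP} as $\{u:S_u\cap C_i\ne\emptyset\}$. This equals $\ca U_i$, because the proof shows that $\emptyset\ne C_i\subseteq S_{s_i}$ and that the seeds' sets are disjoint.

\medskip\noindent\textbf{Regret Analysis:} By \eqref{eq:pair}, two users who share a nearly best item also share a nearly best hott item. This ends Stage 1 once $k$ is of order $\Dh$. In Stage 2 each seed has only one nearly best hott item, so the same fact keeps that item in the intersection $C_i$. Appendix \ref{app:pce} gives the proof.

\medskip\noindent\textbf{Illustrative example on why \eqref{eq:pair} is needed:} Let $T\ge3$ and $\beta=T^{-1/2}$. Take the item embeddings $(1,0),(0,1),(0,0)$ and
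\[
R=\begin{bmatrix}\beta&-1&0\\-1&\beta&0\end{bmatrix}.
\]
The hull assumption and Assumption \ref{a1} hold with $r=2$, $\kappa=1$, $\Delta=\beta$ and $\Dh=1+\beta$, so \eqref{eq:bp} is $\Ot(\sqrt T)$. Assumption \ref{a3} is met by an oracle that cycles through the columns, for at least $k^{-2}$ rounds, and averages. When its calls are accurate, item $3$ stays in both candidate sets as long as $k\ge\beta$. A call with $k<\beta$ outlasts the horizon. So Stage 1 never ends, and the regret is $\Omega(T)$. Theorem \ref{thm:main} does apply to this instance.

\section{Conclusion and Future Works}

The regret guarantee for hott items follows from the fact that few items are anyone's favourite, and a greedy shortlist exploits this directly. We have not optimized the powers of $r$, $1/\kappa$ and $L$. We also do not treat the second setting of \cite{BP}, in which $r$ items are recommended per round. Low rank matrices with many distinct best items will need a different argument, since \eqref{eq:greedy} is then too weak.

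\section*{Impact Statement}
This paper simplifies a mathematical analysis and involves no data or deployed system.

\begin{thebibliography}{99}
\bibitem{AO} P.~Auer and R.~Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.
\bibitem{Azizi} M.~Azizi, T.~Duong, Y.~Abbasi-Yadkori, A.~Gy\"orgy, C.~Vernade and M.~Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
\bibitem{BP} D.~Baby and S.~Pal. Online matrix completion: A collaborative approach with hott items. \emph{ICML}, PMLR 235:2248--2276, 2024. arXiv:2408.05843.
\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
\bibitem{CXC} W.~Chen, S.~Xing and V.~G.~Crawford. A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155, 2023.
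\bibitem{EMM} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7:1079--1105, 2006.
\bibitem{JP} P.~Jain and S.~Pal. Online low rank matrix completion. \emph{ICLR}, 2023. arXiv:2209.03997.
\bibitem{Kveton} B.~Kveton, C.~Szepesv\'ari, A.~Rao, Z.~Wen, Y.~Abbasi-Yadkori and S.~Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Lee} C.-W.~Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore and C.~Szepesv\'ari. Context-lumpable stochastic bandits. \emph{NeurIPS}, 2023. arXiv:2306.13053.
\bibitem{LZ} C.~Lu and Z.~Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.
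\bibitem{NWF} G.~L.~Nemhauser, L.~A.~Wolsey and M.~L.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 14:265--294, 1978.
\bibitem{PSSJ} S.~Pal, A.~S.~Suggala, K.~Shanmugam and P.~Jain. Optimal algorithms for latent bandits with cluster structure. \emph{AISTATS}, 2023. arXiv:2301.07040.
\bibitem{Sen} R.~Sen, K.~Shanmugam, M.~Kocaoglu, A.~Dimakis and S.~Shakkottai. Contextual bandits with latent confounders: An NMF approach. \emph{AISTATS}, 2017.
\end{thebibliography}

\appendix

\section{Other Related Work}

The closest method is that of Azizi et al.\ \cite{Azizi}, whose bandit tasks arrive one after another. Reading tasks as users, their general per-user bound is $\Ot(\sqrt T+(N/M)^{1/3}T)$. Their sharper bounds assume that a single task is long enough to identify its best arm among all $N$. Neither covers the regime $M\approx N\gg T$.

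Square-root regret without matrix completion is known when the users fall into a few groups with identical reward vectors \cite{Lee,LZ}. Those analyses use the equality of rows, whereas Assumption \ref{a1} asks only that users in a cluster share a best item. Threshold greedy algorithms with noisy evaluations are studied in \cite{CXC}. Hott items also appear in \cite{Kveton}, where the aim is to find the single largest entry of the matrix.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use only the following standard tail bounds \cite[Ch.~5]{LS}, \cite[Ch.~4]{MU}. A mean of $n$ observations errs by more than $k$ with probability at most $2e^{-nk^2/(2\sigma^2)}$. If $X$ is a sum of independent indicators, then
\begin{equation}\label{eq:chernoff}
\Pr(X\ge2\mu)\le e^{-\mu/3}\ \text{ when }\E X\le\mu,\qquad
\Pr(X\le\mu/2)\le e^{-\mu/8}\ \text{ when }\E X\ge\mu.
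\end{equation}
Call an estimate made at accuracy $k$ \emph{accurate} if it errs by at most $k$.

\begin{lemma}[One trial]\label{lem:trial}
Consider a trial of user $u$ at scale $\epsilon$ on $S=J\cup\{x\}$, with accurate estimates. Items within $\epsilon$ of $R_u(S)$ survive, and items more than $5\epsilon$ below it do not. Every item recommended at accuracy $k$ is within $10k$ of $R_u(S)$.
\end{lemma}

\begin{proof}
At accuracy $k$, an item's distance from the top is estimated to within $2k$. So items within $k$ of the best survivor stay, and items more than $5k$ below it go. In particular, the best item of $S$ always stays, which gives the first claim. An item recommended at accuracy $k<1$ survived accuracy $2k$, and for $k=1$ all gaps are at most $2$.
\end{proof}

\begin{lemma}[Votes measure gains]\label{lem:poll}
With probability at least $1-1/T$, all estimates are accurate and, in every completed poll:
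\begin{enumerate}[label=(\alph*),noitemsep]
\item each item with $g(x)\ge15\theta$ receives at least $m$ votes;
\item each item with $g(x)\le\theta/4$ receives fewer than $m$ votes;
\item each hott item whose cluster has at least $\gamma M$ users is drawn at scale $\theta$ by one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $MT$ estimates. Each uses at least $\tau/k^2$ fresh observations on a schedule fixed beforehand, so it is inaccurate with probability at most $2e^{-L}$.

Condition on the history before a poll, and imagine that all its draws are made at its start. Fix an item $x$. Among the trials that draw $x$, let $X^+$ count those whose user $u$ and scale $\epsilon$ satisfy $\epsilon<h_{ux}$. Let $X^-$ count those with $5\epsilon<h_{ux}$. Both are sums of independent indicators. When estimates are accurate, Lemma \ref{lem:trial} places the number of votes for $x$ between $X^-$ and $X^+$.

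For $y\in[0,2]$, the sum of the scales smaller than $y$ lies between $y-\theta$ and $2y$. Indeed, it is empty if $y\le\theta$, and otherwise it equals $2\epsilon-\theta$ for a scale with $\epsilon<y\le2\epsilon$. At scale $\epsilon$, each user draws $x$ an expected $q\epsilon/(\theta N)=m\epsilon/(\theta M)$ times. Taking $y=h_{ux}$ and $y=h_{ux}/5$, and summing over users, gives
\[
\E X^+\le\frac{2m\,g(x)}{\theta},\qquad
\E X^-\ge m\Big(\frac{g(x)}{5\theta}-1\Big).
\]
Thus $\E X^-\ge2m$ in case (a), and $\E X^+\le m/2$ in case (b). Since $m\ge6L/\gamma\ge6L$, the bounds \eqref{eq:chernoff} give $\Pr(X^-<m)\le e^{-L}$ in the first case and $\Pr(X^+\ge m)\le e^{-L}$ in the second. For a given hott item, (c) fails with probability at most $(1-1/N)^{\gamma Mq}\le e^{-\gamma m}\le e^{-L}$.

There are at most $T$ polls, so the total failure probability is at most $2(M+N)Te^{-L}=1/T$.
\end{proof}

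\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:poll}. Its complement adds at most $2$ to $\Reg$, which the claimed bound absorbs because $\Delta\le2$. Let $\theta_*$ be the threshold of the last poll begun.

\smallskip\noindent\emph{The shortlist is good and short.} In every poll,
\begin{equation}\label{eq:inv}
g(x)\le30\theta\ \text{ for all }x,\qquad\text{and hence}\qquad\Phi\le30r\theta\ \text{ by \eqref{eq:greedy}}.
\end{equation}
This holds initially, gains never increase, and by (a) the threshold is halved only when all gains are below $15\theta$. By (b), each addition lowers $\Phi$ by more than $\theta/4$. So there are at most $120r$ polls per threshold. A completed poll takes at least $q/\theta^2$ rounds, whence
\begin{equation}\label{eq:time}
1/\theta_*\le\max\big(1,2\sqrt{T/q}\big).
\end{equation}
There are therefore $O(L)$ thresholds and scales, and $|J|=O(rL)$.

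\smallskip\noindent\emph{Polls are cheap.} By Lemma \ref{lem:trial} and \eqref{eq:inv}, a round at accuracy $k\ge\theta$ has per-user regret at most $\Phi+10k\le40rk$. The trials at one scale $\epsilon$ thus cost at most
\[
\frac{q\epsilon}{\theta}\sum_{k=1,\frac12,\dots,\epsilon}\frac{(|J|+1)\tau}{k^2}\cdot40rk\ \le\ \frac{80r(|J|+1)\tau q}{\theta}.
\]
This also covers a poll cut off by the horizon. Sum over the $O(L)$ scales, the at most $120r$ polls per threshold, and the geometric sequence of thresholds. All polls together cost
\begin{equation}\label{eq:total}
O\big(r^3L^2\tau q/\theta_*\big).
\end{equation}

\smallskip\noindent\emph{Polling stops correctly and in time.} By (c), each hott item is drawn at scale $\theta$ by a user whose best item it is, and so it survives that trial. A quiet poll therefore has $\ca A\subseteq J$. Each user's single survivor is then its best item, and there is no further regret.

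A hott item outside $J$ has gain at least $\gamma\Delta$. So if $30\theta<\gamma\Delta$, then $\ca A\subseteq J$ by \eqref{eq:inv}. Since also $5\theta<\Delta$, only best items survive at scale $\theta$, and the poll is quiet. Hence $\theta_*\ge\gamma\Delta/60$. Substituting this, $\tau=O((1+\sigma^2)L)$, $q=O(L\nu/\gamma)$ and $\gamma=\kappa/r$ into \eqref{eq:total} proves the theorem.
\end{proof}

\subsection{Proofs of Remarks \ref{rmk:kappa} and \ref{rmk:free}}

Lemma \ref{lem:poll} holds for any $\gamma\in(0,1]$, even one chosen afresh before each poll. The derivation of \eqref{eq:inv}--\eqref{eq:total} uses neither $\Delta$ nor the cluster sizes.

\begin{proof}[Proof of Remark \ref{rmk:kappa}]
Start with $\gamma=1$. In a quiet poll, each user's survivor is its unique favourite in $J$. After such a poll, stop only if $r$ different items are each the survivor for at least $r\gamma M$ users. Otherwise halve $\gamma$, recompute $q$ and $m$, and poll again. Polls that are not quiet are handled as before.

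By (c), after a quiet poll $J$ contains every hott item whose cluster has at least $\gamma M$ users. Suppose $j$ is the survivor for at least $r\gamma M$ users. At least $\gamma M$ of them share a best item $a$, so $a\in J$ and $j=a$. Thus we stop only when $\ca A\subseteq J$.

If $\gamma\le\kappa/r^2$, every cluster has at least $r\gamma M$ users, so a quiet poll has $\ca A\subseteq J$ and we do stop. Hence $\gamma\ge\kappa/(2r^2)$ throughout. So $q$ is at most $O(r)$ times its former value, and there are at most $\log_2(2r^2/\kappa)$ extra polls. Finally, every poll with $30\theta<\kappa\Delta/r$ is still quiet, so $\theta_*\ge\kappa\Delta/(60r)$ as before.
\end{proof}

\begin{proof}[Proof of Remark \ref{rmk:free}]
Here $q=O(L\nu)$. If $q\le T$, then \eqref{eq:time} and \eqref{eq:total} give $\Reg=O(r^3L^2\tau\sqrt{qT})$. Otherwise $\Reg\le2T\le2\sqrt{qT}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pce}}\label{app:pce}

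\begin{proof}
There are at most $T$ oracle calls, so assuming that all are accurate loses at most $2$ in $\Reg$. If the latest phase estimated the best item of $u$, then $|\Gt_{ux}-G_{ux}|\le2k$ for every estimated $(u,x)$. Pruning then keeps the estimated items of $S_u$ with gap at most $k$, and leaves only items with gap at most $5k$. For two such users, \eqref{eq:pair} shows that just after pruning,
\begin{equation}\label{eq:meet}
S_u\cap S_v\ne\emptyset\quad\Longrightarrow\quad G_{ua}+G_{va}\le10k\ \text{ for some }a\in\ca A.
\end{equation}

\smallskip\noindent\emph{Stage 1.} From each cluster choose a user attaining the maximum in the definition of $\Dh$. For any two of them, each hott item has gap at least $\Dh$ for one of the two. By \eqref{eq:meet}, their sets are disjoint once $10k<\Dh$. The last value $k_*$ of $k$ in Line \ref{l:one} is therefore at least $\Dh/20$, and Lines \ref{l:one}--\ref{l:ten} cost $O(\Lambda\nu/\Dh^2)$.

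Best items are never pruned in this stage, so the seeds have distinct best items. Number them so that $a_i$ is best for $s_i$. Every other hott item was pruned from $S_{s_i}$ at an accuracy $k\ge k_*$. Hence
\begin{equation}\label{eq:seed}
G_{s_ia_j}>k_*\quad\text{for all }j\ne i.
\end{equation}

\smallskip\noindent\emph{Stage 2.} The seeds' sets stay disjoint, since a seed lies only in its own $\ca U_i$ and is never expanded. We claim the following at the start of each iteration.
\begin{quote}
Each user's best item lies in $S_u$ and was estimated in the latest phase. If that phase estimated $(u,x)$ for some $x\in S_{s_i}$, it also estimated $(u,a_i)$.
\end{quote}
This holds after Line \ref{l:ten}, which estimates everything. Assume it at the start of an iteration. Pruning keeps best items, so $a_i\in S_{s_i}$ and $\ca T^{(i)}\subseteq\ca U_i$.

Let $u\in\ca U_i$. If $u$ lies in no other $\ca U_j$, its best item is $a_i$, so $a_i\in S_u$. Otherwise apply \eqref{eq:meet} to $u$ and $s_i$. Since $10k\le k_*$, \eqref{eq:seed} forces $a=a_i$, and so $G_{ua_i}\le10k$. The item that $u$ shares with $s_i$ survived pruning, so it was estimated for $u$, and by the claim so was $a_i$. Thus $\Gt_{ua_i}\le12k$, and Line \ref{l:expand} puts $a_i$ in $S_u$.

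It follows that $a_i\in C_i\subseteq S_{s_i}$. The $i$-th call therefore estimates the best item of every user in $\ca T^{(i)}$, and it is the only call that involves items of $S_{s_i}$. This restores the claim.

In Line \ref{l:calls}, user $u$ receives only items of $S_u$. Their gaps are at most $14$ times the previous accuracy, that is, at most $28k$. Since $|\ca U_i|\ge\kappa M/r$, the $r$ calls take at most $r^2\Lambda\nu/(\kappa k^2)$ rounds. The phase thus costs at most $28r^2\Lambda\nu/(\kappa k)$, and nothing once $28k<\Delta$. Summing the geometric series gives $O(r^2\Lambda\nu/(\kappa\Delta))$.
\end{proof}

\end{document}
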